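# One Forward Pass per Run: A Short Proof that Unbounded Causal Abstraction is Vacuous

Claude

*Autonomous unpublished manuscript*

## Abstract

**Causal abstraction** compares a neural network with an algorithm by intervening on both, after changing the network's coordinates with an **alignment map**. Sutter et al. (2025) showed that, if this map may be any layer-wise bijection, then under mild assumptions a network is abstracted by *every* algorithm for its task. Their proof builds the map layer by layer, maintaining three conditions with the help of six lemmas. We give a shorter proof, in which each run of the algorithm receives its own forward pass through the network. A single formula then defines the alignment map in all layers, and a one-paragraph induction verifies it. Our only lemma is an application of the intermediate value theorem. The assumptions are unchanged, and the conclusion is stronger: given at least two inputs, the abstraction is exact for interventions with arbitrary values, whether or not inputs can produce them.

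## 1 Introduction

Mechanistic interpretability asks which algorithm a deep neural network (DNN) carries out. **Causal abstraction** (Beckers and Halpern, 2019; Geiger et al., 2025a) makes the question precise: each variable of the algorithm should correspond to a part of the DNN, and overwriting either should have the same consequences. Since variables need not coincide with neurons, these parts are usually sought after an invertible change of coordinates (Geiger et al., 2024).

Sutter et al. (2025) proved that this test cannot tell algorithms apart when the change of coordinates is unconstrained. Their proof is, to our knowledge, the only one available. Much of its length has a single cause: the states and interventions that one layer's map must handle depend on the maps chosen for earlier layers. These objects must therefore be defined, counted and decoded inside the induction that constructs the maps.

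In this paper, we remove that dependence by working with the *algorithm's* runs, which are known before any map is chosen. We give each run an ordinary forward pass that ends in the right prediction, and we label each hidden state with its run. An intervention then simply moves the DNN from one of these forward passes to another.

## 2 Background

We use the setting of Sutter et al. (2025). A **task** is a function $\mathtt T:\mathcal X\to\mathcal Y$, with $\mathcal X$ non-empty and $\mathcal Y$ finite. We write $\mathfrak c$ for the cardinality of $\mathbb R$.

### 2.1 Algorithms

An **algorithm** $\mathtt A$ is a finite directed acyclic graph. Its input nodes come first and jointly hold $\mathbf x\in\mathcal X$. They are followed by inner nodes, and then by the output $\mathbf y\in\mathcal Y$, which we treat as one node. Each non-input node $\eta$ has a value space $\mathcal V_\eta$ and a **mechanism**, which computes its value from those of its parents.

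An **intervention** replaces the mechanisms of some nodes by constants. An input and an intervention determine a **run**: the tuple of all node values, including input and output. Without intervention, the output is $\mathtt T(\mathbf x)$.

### 2.2 Deep Neural Networks

A **DNN** $\mathtt N$ with $L\ge1$ hidden layers is a chain of functions

$$
\mathcal X\xrightarrow{f^0}\mathbb R^{d_1}\xrightarrow{f^1}\cdots\xrightarrow{f^{L-1}}\mathbb R^{d_L}\xrightarrow{f^L}\Delta^{|\mathcal Y|-1}.
$$

The functions $f^1,\dots,f^L$ are continuous, as they are for Sutter et al. (2025, proof of Lemma 6). We count the input as layer $0$ and the output distribution as layer $L+1$. The map from layer $k$ to layer $\ell$ is written $f^{k\to\ell}$, and is the identity if $k=\ell$. The DNN's **prediction** is the argmax of its output distribution, with ties broken by a fixed rule.

## 3 Causal Abstraction

An **alignment map** $\phi$ consists of a bijection $\phi_\ell:\mathbb R^{d_\ell}\to\mathbb R^{d_\ell}$ for each hidden layer. The coordinates of a hidden state's image under $\phi_\ell$ are **latent variables**.

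A **distributed abstraction map** $\tau$ consists of an alignment map and, for each inner node $\eta$, a non-empty **block** of latent variables with a **decoder** $\tau_\eta$ from the block's values to $\mathcal V_\eta$. Blocks are disjoint, and latent variables outside them are **unused**. The output's block is layer $L+1$, and its decoder is argmax. Applying all decoders takes the DNN's states to values of the algorithm's non-input nodes.

A **DNN intervention** $\mathbf I$ fixes some blocks to constants. In a hidden layer, this means applying $\phi_\ell$, overwriting the chosen latent variables, and applying $\phi_\ell^{-1}$. The corresponding algorithm intervention $\omega_\tau(\mathbf I)$ fixes the same nodes to the decoded constants.

In either model, **input-restricted interventions** are defined recursively. The empty intervention is input-restricted. So is any intervention that gives each of its targets a value which that target takes under some input and some previously obtained input-restricted intervention. We denote the resulting sets by $\mathcal I_{\mathtt N}$ and $\mathcal I_{\mathtt A}$.

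**Definition 1 (from Sutter et al., 2025, Def. 7 and App. F.2).** $\mathtt A$ is an **input-restricted distributed abstraction** of $\mathtt N$ if some distributed abstraction map $\tau$ satisfies:

- **(i)** $\tau$ is surjective;
- **(ii)** $\omega_\tau(\mathcal I_{\mathtt N})=\mathcal I_{\mathtt A}$;
- **(iii)** for all $\mathbf x\in\mathcal X$ and $\mathbf I\in\mathcal I_{\mathtt N}$, $\tau$ takes the states of $\mathtt N$ under $(\mathbf x,\mathbf I)$ to the node values of $\mathtt A$ under $(\mathbf x,\omega_\tau(\mathbf I))$.

Condition (i) presupposes $|\mathcal V_\eta|\le\mathfrak c$, which we take as given. App. A.1 compares these conventions with the original ones.

## 4 Unbounded Abstractions can be Written Down Directly

The theorem has five assumptions, stated formally in App. A. The input space is **countable**. The DNN is **input-injective**, so it never merges two inputs, and **strictly output-surjective**, so a suitable hidden state can force any prediction. The two models have **matchable partial orderings**, meaning that the algorithm's graph fits into the DNN with a neuron to spare in each layer. Lastly, the DNN **solves the task**.

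**Theorem 1.** *Under Assumptions 1–5, $\mathtt A$ is an input-restricted distributed abstraction of $\mathtt N$. If $|\mathcal X|\ge2$, then $\tau$ can be chosen so that (iii) holds for all DNN interventions, input-restricted or not.*

*Proof.* See App. A. ∎

The first sentence is Theorem 1 of Sutter et al. (2025). The second is a by-product of our construction, which never asks where an intervention's constants come from.

## 5 Discussion

**What Becomes Simpler.** The original proof has separate cases for layers with and without nodes. In a layer with nodes, it defines one partial map before intervention and another after it, builds decoders from chains of partial inverses, and completes the bijection with an iterative routine. Two lemmas carry its conditions across interventions, three establish countability, and one supplies hidden states with a given prediction. Only the last of these has a counterpart here. Our decoders are arbitrary surjections fixed in advance, and eq. (1) covers every layer, both before and after intervention.

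**The Role of Injectivity.** The original induction inverts a layer on states created by earlier interventions, citing input-injectivity. As stated, that assumption concerns only unintervened inputs, and two newly chosen states could still be merged later, for instance by a ReLU. That step therefore needs a stronger reading of the assumption or an extra argument. We need neither. We choose forward passes that differ in the *last* hidden layer, so they differ in all earlier ones.

**Relation to Earlier Work.** Two of our ingredients are due to Sutter et al. (2025): storing earlier nodes' values in an unused latent variable, and sending counterfactual states to unvisited points with the desired prediction, found by continuity and counting. Relabelling distinct physical states as computational ones goes back to Putnam (1988), and Chalmers (1996) discusses a version in which the system remembers its inputs. Geiger et al. (2025b) connect the theorem to this tradition. Keeping a history to make a computation injective is also familiar from reversible computing (Bennett, 1973). Under different hypotheses, Sutter et al. (2026) find spurious abstractions even with linear maps. Our contribution is to choose whole forward passes for all runs at once, which makes the alignment maps non-recursive.

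## 6 Conclusion

A DNN satisfying the assumptions has enough distinct forward passes to devote one to every run of the algorithm. An unconstrained alignment map can label each pass with its run, and this labelling alone yields a perfect abstraction.

**Limitations.** Like the original, our proof establishes existence only and relies on real-valued activations. We use the axiom of choice, and we do not claim that the maps are continuous or learnable.

## A Proof of Theorem 1

The assumptions are those of Sutter et al. (2025), with the same numbering.

**Assumption 1 (Countable input space).** $\mathcal X$ is countable.

**Assumption 2 (Input-injectivity).** $f^{0\to\ell}$ is injective for each hidden layer $\ell$.

**Assumption 3 (Strict output-surjectivity).** For each hidden layer $\ell$ and each $\mathbf y\in\mathcal Y$, some $\mathbf h\in\mathbb R^{d_\ell}$ makes $\mathbf y$ the unique maximiser of $f^{\ell\to L+1}(\mathbf h)$.

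**Assumption 4 (Matchable partial orderings).** The inner nodes can be placed on distinct hidden neurons so that each lies in a strictly later layer than its parents, and each hidden layer keeps a free neuron.

**Assumption 5 (DNN solves the task).** On each input $\mathbf x$, the DNN predicts $\mathtt T(\mathbf x)$.

**Theorem 1 (restated).** *Under Assumptions 1–5, $\mathtt A$ is an input-restricted distributed abstraction of $\mathtt N$. If $|\mathcal X|\ge2$, then $\tau$ can be chosen so that (iii) holds for all DNN interventions, input-restricted or not.*

*Proof.* Let each inner node's block be the single latent variable at the position given by Assumption 4. Suppose that $|\mathcal X|\ge2$; the case of one input is treated at the end.

**Setup.** Take any surjections $\tau_\eta:\mathbb R\to\mathcal V_\eta$ as the inner nodes' decoders. Let $\mathtt B$ be the following copy of $\mathtt A$ with real-valued inner nodes. Each of its mechanisms decodes its inner parents, applies the mechanism of $\mathtt A$, and, at an inner node $\eta$, encodes the result by a fixed right inverse of $\tau_\eta$.

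An intervention $\mathbf I$ on inner blocks assigns real numbers to inner nodes, so it also acts on $\mathtt B$. Node by node, the run of $\mathtt B$ under $(\mathbf x,\mathbf I)$ decodes to the run of $\mathtt A$ under $(\mathbf x,\omega_\tau(\mathbf I))$. We will choose $\phi$ so that $\mathtt N$ reproduces the runs of $\mathtt B$.

For $0\le\ell\le L$, let $\mathcal R_\ell$ be the set of runs of $\mathtt B$ under all inputs and all interventions confined to layers $1,\dots,\ell$. Then $\mathcal R_0$ has one run per input, $\mathcal R_0\subseteq\dots\subseteq\mathcal R_L$, and $|\mathcal R_L|\le\mathfrak c$. For a run $r$, let $r_\ell$ list its values in layer $\ell$, and let $r_{<\ell}$ list its input and its values in earlier layers. A run in $\mathcal R_\ell$ is determined by $(r_\ell,r_{<\ell})$, because all remaining nodes follow their mechanisms.

**Step 1: Give each run a forward pass.** Call a state of layer $L$ **spare** if it lies in the image of $f^{1\to L}$ but not in that of $f^{0\to L}$. By Lemma 1 below, each $\mathbf y$ is predicted by $\mathfrak c$ spare states. Split these into two sets of size $\mathfrak c$, and keep the second in reserve.

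Assign distinct states of the first set to the runs $r\in\mathcal R_L\setminus\mathcal R_0$ with output $\mathbf y$, and let $h_1(r)$ be a preimage of $r$'s state under $f^{1\to L}$. For $r\in\mathcal R_0$ with input $\mathbf x$, let $h_1(r)=f^0(\mathbf x)$. In both cases, put $h_\ell(r)=f^{1\to\ell}(h_1(r))$. Two properties follow.

- ① *The state $h_L(r)$ predicts the output of $r$.* This holds by Assumption 5 on $\mathcal R_0$, and by construction elsewhere.
- ② *Each $h_\ell:\mathcal R_L\to\mathbb R^{d_\ell}$ is injective and misses $\mathfrak c$ points.* The map $h_L$ is injective on $\mathcal R_0$ by Assumption 2, and sends the other runs to distinct spare states, so it is injective. Since $h_L=f^{\ell\to L}\circ h_\ell$, so is $h_\ell$. Further, each reserved state has a preimage in layer $\ell$, and $h_\ell$ misses these preimages.

**Step 2: Label each state with its run.** Layer $\ell$ has $k\ge1$ unused latent variables, and $r_{<\ell}$ takes at most $\mathfrak c$ values. Let $\mathtt{code}_\ell$ inject these values into $(0,\infty)^k$. Listing the nodes' latent variables first, define

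$$
\boxed{\;\phi_\ell\big(h_\ell(r)\big)=\big(\,r_\ell,\ \mathtt{code}_\ell(r_{<\ell})\,\big)\qquad\text{for } r\in\mathcal R_\ell.\;}\tag{1}
$$

This is well defined by ②, and injective because $(r_\ell,r_{<\ell})$ determines $r$. Its domain misses $\mathfrak c$ points of $\mathbb R^{d_\ell}$ by ②. So does its image, because codes are positive. Any bijection between the two complements extends it to a bijection of $\mathbb R^{d_\ell}$.

**Step 3: Follow an intervention.** Fix an input $\mathbf x$ and any intervention $\mathbf I$ on inner blocks. Let $r^{(\ell)}\in\mathcal R_\ell$ be the run of $\mathtt B$ on $\mathbf x$ under the part of $\mathbf I$ in layers up to $\ell$. We claim that

$$
\text{layer }\ell\text{ holds }h_\ell(r^{(\ell-1)})\text{ before its intervention, and }h_\ell(r^{(\ell)})\text{ after it.}\tag{2}
$$

We use induction on $\ell$. The first half of (2) holds by the definition of $h_1$ if $\ell=1$, and otherwise follows by applying $f^{\ell-1}$ to $h_{\ell-1}(r^{(\ell-1)})$. For the second half, note that $r^{(\ell-1)}$ and $r^{(\ell)}$ both lie in $\mathcal R_\ell$, so eq. (1) applies to both. As parents lie in strictly earlier layers, these runs agree before layer $\ell$, and $r^{(\ell)}_\ell$ is $r^{(\ell-1)}_\ell$ with the constants of $\mathbf I$ written in. Overwriting therefore turns $\phi_\ell(h_\ell(r^{(\ell-1)}))$ into $\phi_\ell(h_\ell(r^{(\ell)}))$, which proves (2).

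**Checking Definition 1.**

*Condition (iii).* By (1) and (2), the blocks in layer $\ell$ hold $r^{(\ell)}_\ell$. This equals $r^{(L)}_\ell$, since later interventions do not affect layer $\ell$. By ① and (2), the prediction is the output of $r^{(L)}$. Thus $\mathtt N$ reproduces the run of $\mathtt B$ under $(\mathbf x,\mathbf I)$, which decodes to the required run of $\mathtt A$. If we also fix the output block to a distribution $p$, both outputs become $\operatorname{argmax}p$ and nothing else changes. Hence (iii) holds for all DNN interventions.

*Condition (i).* Each decoder is onto, including argmax, and the blocks can be set independently because each $\phi_\ell$ is a bijection.

*Condition (ii).* An input-restricted intervention is specified by a finite recipe: a set of nodes and, for each of them, a source input and a shorter recipe. Every recipe can be evaluated in both models. If it yields $\mathbf I$ in $\mathtt N$, then it yields $\omega_\tau(\mathbf I)$ in $\mathtt A$. Indeed, this holds for its shorter recipes by induction, so by (iii) the constants collected in $\mathtt N$ decode to those collected in $\mathtt A$. Ranging over all recipes gives (ii).

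Finally, suppose that $|\mathcal X|=1$. Input-restricted interventions then only rewrite values that are already present. Take $\phi$ to be the identity, and choose surjective decoders that send each inner block's unintervened value to its node's unintervened value. Then (iii) holds by Assumption 5, and (i) and (ii) follow as above. ∎

### A.1 Discussion about Conventions

**The intervention map.** Sutter et al. (2025) define $\omega_\tau(\mathbf I)$ as the intervention whose compatible node values form the $\tau$-image of the DNN states compatible with $\mathbf I$. Blocks vary independently and decoders are onto, so in this image the targeted nodes hold their decoded constants and all other nodes are free. This is the description used in §3.

**Interventions target blocks.** The original proof also intervenes only on the nodes' blocks, and the proof of its Lemma 2 explicitly excludes unused latent variables. The theorem requires this convention. If $\mathtt A$ has no inner nodes and $\mathtt T$ is not constant, then copying a whole hidden layer from another input can change the prediction, although it corresponds to the empty intervention on $\mathtt A$.

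### A.2 A Useful Lemma for Theorem 1

**Lemma 1.** *Under Assumptions 1–3, if $|\mathcal X|\ge2$, then each $\mathbf y\in\mathcal Y$ is predicted by $\mathfrak c$ spare states.*

*Proof.* Write $g=f^{1\to L}$. By Assumption 3, some $\mathbf a\in\mathbb R^{d_1}$ makes $\mathbf y$ the unique maximiser of $f^L(g(\mathbf a))$. As $f^L$ is continuous and $\mathcal Y$ is finite, all states within some distance $\varepsilon>0$ of $g(\mathbf a)$ predict $\mathbf y$.

Since there are two inputs, Assumption 2 shows that $g$ is not constant. Choose $\mathbf b$ with $\delta=\lVert g(\mathbf b)-g(\mathbf a)\rVert>0$. By the intermediate value theorem, $\lVert g(\cdot)-g(\mathbf a)\rVert$ takes every value in $(0,\min(\varepsilon,\delta))$ on the segment from $\mathbf a$ to $\mathbf b$. The image of $g$ thus contains $\mathfrak c$ states that predict $\mathbf y$. By Assumption 1, only countably many of them come from inputs, so $\mathfrak c$ of them are spare. ∎
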